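# Repetitive play against Nature under heavy noise: the minimax constant for two states and for $m$ experts

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A player meets Nature $n$ times in the same game. Nature has fixed in advance an arbitrary sequence of moves $\vartheta_1,\dots,\vartheta_n$. The player never sees these moves. After step $k$ he receives only an unbiased estimate $y_k=\vartheta_k+h_k$, whose error has variance $\sigma^2$. His regret is the excess of his expected total loss over the loss of the best constant action.

For exact observations, Hannan [10] obtained regret of order $\sqrt n$ by replying optimally to artificially randomized frequencies. Van Ryzin [17] found that the errors of estimation can do the work of the randomization. Jílovec and Šubert [11, Theorem 3] proved this for every bounded game with two states of Nature: the optimal reply to the arithmetic mean of $y_1,\dots,y_{k-1}$ has regret at most $c\sqrt n$. Devroye, Lugosi and Neu [7] later used the same kind of perturbation deliberately.

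Further work on noisy observations has concerned the order of the regret. Weissman, Merhav and Somekh-Baruch [18] treated binary prediction. Resler and Mansour [15] treated $m$ experts whose binary losses are reported wrongly with probability $(1-\delta)/2$. They proved the upper bound $2\delta^{-1}\sqrt{n\log m}$ and a lower bound of the same order. Explicit solutions are known for exact observations, but to our knowledge only for a few small values of $m$; see [6], [9], [4] and, for recent work, [5].

We ask what the best constant $c$ is, and whether the arithmetic mean attains it. One might expect that it does. The errors are equally distributed, and the loss of the best constant action does not depend on the order of Nature's moves.

We answer both questions when the noise is heavy. Consider a bounded two-state game with normal errors, and let $J$ be the largest jump in $(0,1)$ of the derivative of its Bayes loss. If the player knows $n$, all limit points of the minimax regret divided by $\sqrt n$ are

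$$\tfrac12\sqrt{1-2/\pi}\;J\sigma+O(1/\sigma)\approx 0.301\,J\sigma\qquad(\sigma\to\infty).$$

This is attained, without artificial randomization, by the optimal reply to a *weighted* mean. The weights increase with time, are explicit, and depend neither on the two-state game nor on $\sigma$. For rules that ignore the order of the observations the answer is

$$J\sigma/\sqrt{2\pi}+O(1/\sigma)\approx0.399\,J\sigma ,$$

and the rule of [11] attains it. Thus a minimax player must use the order of the observations.

The same method solves the problem of $m$ experts for every $m$, with the constant given by a single integral. It also covers the binary channel of [15], with remainder $O(1)$ (Theorem 4). For arbitrary sequences and fixed $\sigma$ our upper and lower bounds do not coincide. For experts with slowly varying gains and normal errors they coincide for every $\sigma$ (Theorem 5).

The division of the regret into two sums follows [10] and [11], and the use of a smoothed maximum as a potential follows [1]. Lower bounds in which one randomly chosen action is slightly better than the rest are standard [2]. With two actions and an advantage constant in time they give the smaller constant $0.265$ (Bather [3], Kobzar and Kohn [12]). The new step is to let the advantage grow in time, and to prove that the Bayes reply to this Nature is safe against every sequence.

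## II. PREREQUISITES

We consider two kinds of component games.

In a *two-state game*, $\vartheta_k\in\{0,1\}$, the set $A$ of actions is arbitrary, and the loss satisfies $|w|\le K$. Put

$$w(x,a)=(1-x)w(0,a)+xw(1,a),\qquad \Phi(x)=\inf_a w(x,a).$$

The measure $\mu=-\Phi''$ on $(0,1)$ has mass at most $4K$, and $J=\max_q\mu(\{q\})$. We identify an action with its pair of losses and assume that the set of these pairs is closed. This is no restriction, since approximating an action within $k^{-2}$ at step $k$ changes the regret by a bounded amount.

For $x>0$ let $b(x)$ be the action for which $w(\cdot,b(x))$ is the left tangent of $\Phi$ at $\min(x,1)$. For $x\le0$ take the right tangent at $0$. Then

$$w(v,b(x))=w(v,b(0))-\int(v-q)\,\mathbf 1\{q<x\}\,\mu(dq).\tag{1}$$

In the *game of $m$ experts*, $m\ge2$, Nature chooses $\vartheta_k\in\{0,1\}^m$, and action $i$ loses $1-\vartheta_{ki}$. Here $b(x)$ is the first index of a largest coordinate of $x\in\mathbb R^m$.

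A *channel* is a pair of distributions $P_0,P_1$ on $\mathbb R$ with means $0$ and $1$, common variance $\sigma^2>0$, and third absolute central moments at most $\beta\sigma^3$. Given $\vartheta$, all coordinates of all observations are independent, and $y_{ki}$ has the law $P_{\vartheta_{ki}}$. This includes the errors of [11, Theorem 3]. For $0<q<1$ put

$$P_q=(1-q)P_0+qP_1,\qquad U=\frac{d(P_1-P_0)}{dP_q},\qquad I(q)=\int U^2\,dP_q>0 .$$

The function $U$ is bounded and has $P_q$-mean zero, and $dP_{q+\varepsilon}/dP_q=1+\varepsilon U$.

A *rule* chooses $a_k$ from $y_1,\dots,y_{k-1}$. It may use $n$, the channel and independent randomization. It is *symmetric* if the conditional law of $a_k$ is unchanged by permutations of $y_1,\dots,y_{k-1}$. Every rule based on the arithmetic mean is symmetric, however it is randomized. The regret is

$$R_n(\vartheta)=\mathsf E\sum_{k=1}^n w(\vartheta_k,a_k)-\inf_a\sum_{k=1}^nw(\vartheta_k,a).$$

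Let $V_n$ and $V_n^{\rm sym}$ be the infima of $\max_\vartheta R_n(\vartheta)$ over all rules and over symmetric rules.

Let $\zeta_1,\dots,\zeta_m$ be independent standard normal variables, with density $\varphi$ and distribution function $G$. Our constants are defined by

$$e(s)=\mathsf P\Big(\max_{i\ge2}\zeta_i-\zeta_1>s\Big),\qquad \kappa_m^2=\int_0^\infty 2s\,e(s)^2\,ds,\qquad \gamma_m=\int_0^\infty e(s)\,ds=\mathsf E\max_i\zeta_i .\tag{2}$$

Since $e$ is strictly decreasing, $\gamma_m^2=\int_0^\infty 2e(s)\int_0^se(v)\,dv\,ds>\kappa_m^2$. For $m=2$ we have $e(s)=G(-s/\sqrt2)$, and integration by parts gives

$$\kappa_2/\sqrt2=\tfrac12\sqrt{1-2/\pi},\qquad\gamma_2/\sqrt2=1/\sqrt{2\pi}.\tag{3}$$

The density $(m-1)\varphi G^{m-2}$ of $\max_{i\ge2}\zeta_i$ is log-concave. Convolutions and tail integrals of log-concave densities are log-concave [14], so $e$ is log-concave. Consequently

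$$\lambda(s)=-s\,e'(s)/e(s)$$

is positive and strictly increasing for $s>0$.

For $z\in\mathbb R^m$ let $p_i(z)$ be the probability that $z_i+\zeta_i$ is the largest coordinate of $z+\zeta$. Put

$$\psi(z)=\mathsf E\max_i(z_i+\zeta_i)-z_1,\qquad \chi(z)=\psi(z)-\langle z,\nabla\psi(z)\rangle,\qquad M(\lambda)=\sup_z\big(\chi(z)-\lambda\psi(z)\big).$$

The function $\psi$ is nonnegative and convex, with gradient $p(z)-(1,0,\dots,0)$. Hence $\chi(z)$ is the expectation of $\zeta_i$ at the maximizing index, and $\chi\le\chi(0)=\gamma_m$. Both $\psi$ and $\chi$ tend to zero along $(s,0,\dots,0)$ as $s\to\infty$. Thus $0\le M(\lambda)\le M(0)=\gamma_m$ for $\lambda\ge0$. Being a finite, nonincreasing supremum of affine functions, $M$ is continuous on $[0,\infty)$.

A *weight function* is a positive, nondecreasing, integrable $C^1$ function $g$ on $(0,1)$ such that $g(t)/g(t/2)$ is bounded for $t\le\frac12$. Put

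$$S(t)^2=\int_0^tg^2,\qquad t_k=\frac k{n+1},\qquad g_k=g(t_k),\qquad s_k^2=\sum_{j\le k}g_j^2,\qquad s_0=0.$$

The *$g$-rule* is

$$a_k=b(\hat\vartheta_{k-1}),\qquad \hat\vartheta_k=\frac{\sum_{j\le k}g_jy_j}{\sum_{j\le k}g_j},\qquad\hat\vartheta_0=0 .$$

The choice $g=1$ gives the arithmetic mean, as in [11]. The letter $C$ will denote constants depending only on $m$, $K$ and $g$.

From $s_k^2\ge\frac k2g(t_k/2)^2$ we obtain $g_k/s_k\le C(1+g_k)/\sqrt k$. Also $g_k\le(n+1)\int_{t_k}^{t_{k+1}}g$. It follows that

$$\sum_{k=1}^n\frac{g_k}{s_k}\le C\sqrt n,\qquad \lim_{\eta\to0}\limsup_{n\to\infty}\frac1{\sqrt n}\sum_{t_k\notin[\eta,1-\eta]}\frac{g_k}{s_k}=0 .\tag{4}$$

Both $g_n$ and $1/g_1$ grow at most polynomially in $n$, so $\log(s_n/s_1)\le C\log(n+1)$.

The weights that will prove optimal are given parametrically by

$$g^*(t)=\frac{\kappa_m}{e(s)},\qquad t=\frac1{\kappa_m^2}\int_0^s2v\,e(v)^2\,dv,\qquad 0<s<\infty .\tag{5}$$

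Here $d(s^2)/dt=g^{*2}$, so the parameter $s$ equals $S(t)$. Moreover $g^*(0+)>0$ and $\int_0^1g^*=\kappa_m^{-1}\int_0^\infty2s\,e(s)\,ds<\infty$. Thus $g^*$ is a weight function.

## III. GENERAL THEOREMS

The upper bound rests on the following extremal property. For $\lambda=1$ the function to be maximized is the expected loss from selecting the largest of $m$ normal observations, whose least favourable configuration has been studied since Somerville [16]. We need the whole family, and we cannot assume that $z_1$ is the largest coordinate.

**Lemma.** *For every $s>0$ the function $\chi-\lambda(s)\psi$ attains its maximum over $\mathbb R^m$ at $(s,0,\dots,0)$. Hence*

$$M(\lambda(s))=s\,e(s)+(1-\lambda(s))\int_s^\infty e(v)\,dv .\tag{6}$$

Proof: Write $\lambda=\lambda(s)$ and $\Delta_i=z_1-z_i$, so that $\Delta_1=0$. The function in question is

$$F(\Delta_2,\dots,\Delta_m)=\sum_i\Delta_ip_i+(1-\lambda)\psi .$$

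Put $u=\varphi/G$. This function is decreasing and log-concave, because

$$(\log u)'(x)=\mathsf E(\zeta_1\mid\zeta_1<x)-x<0,\qquad(\log u)''(x)=-\operatorname{Var}(\zeta_1\mid\zeta_1<x)<0 .$$

With $H(x)=\prod_{i=1}^mG(x+\Delta_i)$ we have $p_i=\int u(x+\Delta_i)H(x)\,dx$. Let $\partial_j$ denote the derivative in $\Delta_j$, $j\ge2$. Then $\partial_j\psi=-p_j$, and

$$\partial_jp_i=\int u(x+\Delta_i)u(x+\Delta_j)H(x)\,dx\quad(i\ne j),\qquad \partial_jp_j=-\sum_{i\ne j}\partial_jp_i .$$

Let $X$ have the density $u(x+\Delta_j)H(x)/p_j$ under $\mathsf E_j$. The preceding formulas give

$$\partial_jF=p_j\Big(\lambda-\sum_{i=1}^m(\Delta_j-\Delta_i)\,\mathsf E_ju(X+\Delta_i)\Big).\tag{7}$$

Fix $L>s$ and take a point maximizing $F$ on $[-L,L]^{m-1}$. Let $\Delta_j$ be the largest and $\Delta_l$ the smallest of its coordinates $\Delta_2,\dots,\Delta_m$. Keeping only the term $i=1$ in (7), we get

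$$\partial_jF\le p_j\big(\lambda-\Delta_j\mathsf E_ju(X)\big),\qquad \partial_lF\ge p_l\big(\lambda-\Delta_l\mathsf E_lu(X)\big).$$

If $\Delta_l\le0$, then $\partial_lF>0$, which is impossible. So $\Delta_l>0$.

Suppose that $\Delta_l<\Delta_j$. We can then increase $\Delta_l$ or decrease $\Delta_j$ within the cube, so $\partial_lF\le0\le\partial_jF$. Therefore

$$\Delta_j\,\mathsf E_ju(X)\le\lambda\le\Delta_l\,\mathsf E_lu(X).\tag{8}$$

By log-concavity the ratio $u(x+\Delta_j)/u(x+\Delta_l)$ decreases in $x$. Hence $X$ is stochastically smaller under $\mathsf E_j$ than under $\mathsf E_l$. As $u$ decreases, $\mathsf E_ju(X)\ge\mathsf E_lu(X)>0$, which contradicts (8).

Thus $\Delta_2,\dots,\Delta_m$ have a common value $\Delta>0$. On this diagonal

$$F=\Delta e(\Delta)+(1-\lambda)\int_\Delta^\infty e,\qquad \frac{dF}{d\Delta}=e(\Delta)\big(\lambda(s)-\lambda(\Delta)\big).$$

Since $\lambda(\cdot)$ is strictly increasing, $\Delta=s$. Letting $L\to\infty$ completes the proof.

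For a weight function put, with the convention $1/g_{n+1}=0$,

$$\alpha_k=\frac{s_k-s_{k-1}}{g_k}=\frac{g_k}{s_k+s_{k-1}},\qquad\lambda_k=\frac{s_k}{\alpha_k}\Big(\frac1{g_k}-\frac1{g_{k+1}}\Big)\ge0 .$$

The quantity $Q$ in the next theorem is the regret against the first expert of a player who follows the weighted leader under normal errors.

**Theorem 1.** *Let $g$ be a weight function, $\sigma>0$ and $x_1,\dots,x_n\in[-1,1]^m$. Put*

$$z_0=0,\qquad z_k=\frac1{\sigma s_k}\sum_{j\le k}g_jx_j,\qquad Q=\sum_{k=1}^n\big(x_{k1}-\langle p(z_{k-1}),x_k\rangle\big).$$

*Then*

$$Q\le\sigma\sum_{k=1}^n\alpha_k\big(\chi(z_k)-\lambda_k\psi(z_k)\big)+\min\Big\{C\Big(\frac{\sqrt n}\sigma+\log(n+1)\Big),\;2+\sum_{k<n}\|x_{k+1}-x_k\|_\infty\Big\}.\tag{9}$$

*Further,*

$$\lim_{n\to\infty}\frac1{\sqrt n}\sum_{k=1}^n\alpha_kM(\lambda_k)=c_m(g):=\int_0^1\frac{g}{2S}\,M\Big(\frac{2S^2g'}{g^3}\Big)\,dt,\tag{10}$$

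*and $c_m(1)=\gamma_m$, $c_m(g^*)=\kappa_m$.*

Proof: Write $Q=Q_1+Q_2$, where

$$Q_1=-\sum_k\langle\nabla\psi(z_k),x_k\rangle,\qquad Q_2=\sum_k\langle p(z_k)-p(z_{k-1}),x_k\rangle .$$

Convexity of $\psi$ and the definition of $\chi$ give

$$\psi(z_{k-1})\ge\chi(z_k)+\langle\nabla\psi(z_k),z_{k-1}\rangle,\qquad\psi(z_k)=\chi(z_k)+\langle\nabla\psi(z_k),z_k\rangle .$$

Multiply these by $s_{k-1}$ and $s_k$ respectively and subtract. Since $s_kz_k-s_{k-1}z_{k-1}=g_kx_k/\sigma$, we obtain

$$-\langle\nabla\psi(z_k),x_k\rangle\le\sigma\alpha_k\chi(z_k)+\frac\sigma{g_k}\big(s_{k-1}\psi(z_{k-1})-s_k\psi(z_k)\big).$$

Summation by parts now bounds $Q_1$ by the first term of (9).

For $k\ge1$, $p(z_k)$ is the law of the maximizing index of a normal vector with mean $\sum_{j\le k}g_jx_j$ and independent coordinates of variance $\sigma^2s_k^2$. Shifting a one-dimensional normal density by $v$ standard deviations changes it in $L^1$ by at most $|v|\,\mathsf E|\zeta_1|\le|v|$. Multiplying its standard deviation by $r\ge1$ changes it by at most $\mathsf E|1-\zeta_1^2|\log r\le2\log r$. Hence, for $k\ge2$,

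$$\|p(z_k)-p(z_{k-1})\|_1\le m\Big(\frac{g_k}{\sigma s_k}+2\log\frac{s_k}{s_{k-1}}\Big).$$

With (4) and the bound on $\log(s_n/s_1)$, this gives the first estimate of $Q_2$ in (9). The second follows from

$$Q_2=\langle p(z_n),x_n\rangle-\langle p(z_0),x_1\rangle-\sum_{k=1}^{n-1}\langle p(z_k),x_{k+1}-x_k\rangle .$$

Next, uniformly for $t_k\in[\eta,1-\eta]$,

$$\frac{s_k}{\sqrt n}=S(t_k)+o(1),\qquad\sqrt n\,\alpha_k=\frac g{2S}(t_k)+o(1),\qquad\lambda_k=\frac{2S^2g'}{g^3}(t_k)+o(1).$$

These terms form a Riemann sum for the integral in (10) over $[\eta,1-\eta]$. The other terms are negligible as $\eta\to0$ by (4), since $0\le\alpha_kM(\lambda_k)\le\gamma_mg_k/s_k$. This proves (10).

For $g=1$ the integral equals $M(0)=\gamma_m$. For $g=g^*$ substitute $s=S(t)$. By (5) and $S'=g^2/(2S)$,

$$\frac{2S^2g'}{g^3}=\lambda(s),\qquad\frac g{2S}\,dt=\frac{e(s)}{\kappa_m}\,ds .$$

Now use (6), the identity $e(s)(1-\lambda(s))=(se(s))'$, and integration by parts:

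$$c_m(g^*)=\frac1{\kappa_m}\int_0^\infty\Big(s\,e(s)^2+(se(s))'\int_s^\infty e\Big)ds=\frac1{\kappa_m}\int_0^\infty2s\,e(s)^2\,ds=\kappa_m .$$

The theorem is proved.

For the lower bounds Nature draws her sequence at random before the play. Fix a channel, $q\in(0,1)$ and small numbers $\varepsilon_1,\dots,\varepsilon_n\ge0$. She uses one of two schemes.

(A) The index $\xi$ is uniform on $\{1,\dots,m\}$. Given $\xi$, the $\vartheta_{ki}$ are independent with means $q+\varepsilon_k\mathbf 1\{i=\xi\}$.

(B) The sign $\xi$ is uniform on $\{-1,1\}$. Given $\xi$, the $\vartheta_k\in\{0,1\}$ are independent with means $q+\xi\varepsilon_k/\sqrt2$. In this scheme we put $m=2$.

Let $B_k$ be the least probability of error in guessing $\xi$ from $y_1,\dots,y_{k-1}$. Let $B_k^{\rm sym}$ be the same quantity when these observations are presented in a uniformly random order.

**Theorem 2.** *In either scheme, for every $c<\kappa_m$, the numbers $\varepsilon_k=\varepsilon_{k,n}$ can be chosen so that*

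$$\max_k\varepsilon_k\to0,\qquad\sum_k\varepsilon_k=O(\sqrt n),\qquad\liminf_{n\to\infty}\frac1{\sqrt n}\sum_k\varepsilon_kB_k\ge\frac c{\sqrt{I(q)}} .$$

*The same holds with $B_k^{\rm sym}$ in place of $B_k$, for every $c<\gamma_m$.*

Proof: Write $I=I(q)$. We first show that, for $k$ depending on $n$,

$$\max_j\varepsilon_j\to0,\quad I\sum_{j<k}\varepsilon_j^2\to s^2>0\qquad\Longrightarrow\qquad B_k\to e(s).\tag{11}$$

Let $Y_j$ be independent with laws $P_{q+r\varepsilon_j}$, where $r$ is fixed, and put $T=\sum_{j<k}\varepsilon_jU(Y_j)$. The variables $U(Y_j)$ are uniformly bounded, with means $r\varepsilon_jI$ and second moments $I+o(1)$. By Lindeberg's theorem $T$ is asymptotically normal with mean $rs^2$ and variance $s^2$. By Taylor's formula and Chebyshev's inequality, for fixed $v$,

$$\sum_{j<k}\log\big(1+v\varepsilon_jU(Y_j)\big)=vT-\tfrac12v^2s^2+o_{\mathsf P}(1).$$

The best guess maximizes the likelihood. In scheme (A), given $\xi=1$, the $m$ log-likelihood ratios therefore converge jointly in law to $s(\zeta_i+s\mathbf 1\{i=1\})-s^2/2$. The error probability tends to $e(s)$. In scheme (B) the log-likelihood ratio of the two signs is $\sqrt2\,T+o_{\mathsf P}(1)$, with $r=\xi/\sqrt2$. The error probability tends to $G(-s/\sqrt2)=e(s)$. This proves (11).

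For the first assertion fix $0<\tau<1$. Put $\varepsilon_k=g^*(k/n)/\sqrt{nI}$ for $k\le\tau n$, and $\varepsilon_k=0$ afterwards. If $k/n\to t\in(0,\tau)$, then (11) and (5) give

$$\sqrt{nI}\,\varepsilon_kB_k\to g^*(t)\,e(S(t))=\kappa_m .$$

By Fatou's lemma the lower limit is at least $\tau\kappa_m/\sqrt I$. It remains to take $\tau$ near $1$.

For the second assertion fix $L>0$ and let $\ell=\lfloor n^{3/4}\rfloor$. Put $\varepsilon_k=\varepsilon:=L\sqrt{n/I}/\ell$ in the last $\ell$ steps, and $\varepsilon_k=0$ before them. We use Ehm's inequality [8]: a sum of $N$ independent Bernoulli variables with means $q_i$, whose average is $\bar q$, differs in total variation from the binomial law $(N,\bar q)$ by at most

$$\frac{\sum_i(q_i-\bar q)^2}{(N+1)\,\bar q(1-\bar q)} .$$

Let $k-1=n-\ell+j$, $0\le j<\ell$, and condition on $\xi$. The law of a randomly permuted sequence of zeros and ones is determined by the law of its sum. In scheme (A) the coordinates other than $\xi$ are independent and identically distributed, so only coordinate $\xi$ is affected by the permutation. By Ehm's inequality, the permuted moves are within $O(\varepsilon^2)$ in total variation of the moves in the scheme where all of $\varepsilon_1,\dots,\varepsilon_{k-1}$ equal $\bar\varepsilon=j\varepsilon/(k-1)$. The same then holds for the observations.

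If $j/\ell\to v\in(0,1)$, then $I(k-1)\bar\varepsilon^2\to L^2v^2$. So (11) gives $B_k^{\rm sym}\to e(Lv)$. By Fatou's lemma the lower limit is at least $I^{-1/2}\int_0^Le(s)\,ds$. Taking $L$ large completes the proof.

## IV. APPLICATION TO THE REPETITIVE PLAY

The two kinds of games can be treated together. For the game of $m$ experts put $\rho=1$ and $q_0=\frac12$. For a two-state game put $m=2$ and $\rho=J/\sqrt2$, and let $q_0\in(0,1)$ satisfy $\mu(\{q_0\})=J$.

**Theorem 3.** *For either kind of game, every channel and every weight function $g$, the $g$-rule satisfies*

$$\limsup_{n\to\infty}\frac1{\sqrt n}\max_\vartheta R_n(\vartheta)\le\rho\,c_m(g)\,\sigma+C\Big(\frac1\sigma+\beta\Big).\tag{12}$$

*For normal errors the term $\beta$ can be omitted. On the other hand,*

$$\liminf_{n\to\infty}\frac{V_n}{\sqrt n}\ge\frac{\rho\,\kappa_m}{\sqrt{I(q_0)}},\qquad\liminf_{n\to\infty}\frac{V_n^{\rm sym}}{\sqrt n}\ge\frac{\rho\,\gamma_m}{\sqrt{I(q_0)}} .\tag{13}$$

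Proof: We begin with (12). The Berry–Esseen theorem [13, Ch. V] states that, for independent centred $X_j$ of total variance $v^2$, the distribution function of $v^{-1}\sum X_j$ differs from $G$ by at most $Cv^{-3}\sum\mathsf E|X_j|^3$. Thus each coordinate of $\sum_{j\le k}g_jy_j$ has a distribution function within

$$C\beta s_k^{-3}\sum_{j\le k}g_j^3\le C\beta g_k/s_k\tag{14}$$

of the normal one with the same mean and variance. For normal errors the difference is zero.

In the game of $m$ experts, the event that a given expert is chosen is a half-line (possibly empty) in each coordinate when the others are fixed. So we may replace the coordinates by normal ones one at a time, with error (14) at each replacement. By (4) this changes the regret by at most $C\beta\sqrt n$. Number the experts so that the first is best. Apart from a bounded term for the first step, the regret under normal errors is the quantity $Q$ of Theorem 1 with $x_k=\vartheta_k$. Now (9) and (10) give (12).

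In a two-state game let $\bar\vartheta_n=n^{-1}\sum_k\vartheta_k$. The action $b(\bar\vartheta_n)$ is best, so (1) gives

$$R_n(\vartheta)=\int\sum_{k=1}^n(\vartheta_k-q)\big(\mathbf 1\{q<\bar\vartheta_n\}-\mathsf P(q<\hat\vartheta_{k-1})\big)\,\mu(dq).$$

Put $x_k^q=(\vartheta_k-q,0)$ if $q<\bar\vartheta_n$, and $x_k^q=(q-\vartheta_k,0)$ otherwise. Let $Q^q$ and $z_k^q$ be the quantities of Theorem 1 for this sequence, with $m=2$ and with $\sigma/\sqrt2$ in place of $\sigma$. By (14) and (4), the integrand differs from $Q^q$ by at most $1+C\beta\sqrt n$. Hence

$$R_n(\vartheta)\le\frac\sigma{\sqrt2}\sum_k\alpha_k\int(\chi-\lambda_k\psi)(z_k^q)\,\mu(dq)+C\Big(\frac1\sigma+\beta\Big)\sqrt n+C\log(n+1).\tag{15}$$

For $m=2$ we have $\chi(z)=\sqrt2\,\varphi((z_1-z_2)/\sqrt2)$. Therefore

$$\chi(z_k^q)=\sqrt2\,\varphi\Big(\frac{\sum_{j\le k}g_j}{\sigma s_k}\,(\mathsf E\hat\vartheta_k-q)\Big).$$

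For $t_k\in[\eta,1-\eta]$ the ratio $s_k^{-1}\sum_{j\le k}g_j\ge s_k/g_k$ is at least a positive multiple of $\sqrt n$. So the integrand in (15) is at most $o(1)$ when $|q-\mathsf E\hat\vartheta_k|>n^{-1/4}$. On the remaining interval it is at most $M(\lambda_k)$. The largest $\mu$-measure of an interval of length $2n^{-1/4}$ tends to $J$.

The integral is thus at most $JM(\lambda_k)+o(1)$, uniformly in $\vartheta$ and in these $k$. For the other $k$ it is at most $4K\gamma_2$. Now (4) and (10) give (12) on letting $n\to\infty$ and then $\eta\to0$.

We turn to (13), using the schemes of Theorem 2 with $q=q_0$. The maximal regret is at least its average over the scheme. Given $\xi$, the move $\vartheta_k$ is independent of $a_k$, so the expected loss at step $k$ depends only on the joint law of $(\xi,a_k)$. For a symmetric rule this law is unchanged if the past observations are randomly permuted. For such rules, therefore, $B_k$ may be replaced by $B_k^{\rm sym}$ in what follows.

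For $m$ experts use scheme (A) and compare the player with expert $\xi$. The average regret is at least

$$\sum_k\varepsilon_k\mathsf P(a_k\ne\xi)\ge\sum_k\varepsilon_kB_k .$$

For two states use scheme (B), and write $v_k=\varepsilon_k/\sqrt2$. Let $d+J/2$ and $d-J/2$ be the left and right derivatives of $\Phi$ at $q_0$, so that

$$\Phi(q_0+v)=\Phi(q_0)+dv-\tfrac12J|v|+o(|v|).$$

Compare the player with the right tangent action at $q_0$ if $\xi=1$, and with the left one if $\xi=-1$. The expected loss of this action at step $k$ is $\Phi(q_0)-Jv_k/2$.

Let $\pi_k$ be the conditional mean of $\xi$ given the past observations. Then $\mathsf E\pi_k=0$ and $\mathsf E|\pi_k|=1-2B_k$. The player's expected loss at step $k$ is at least

$$\mathsf E\,\Phi(q_0+v_k\pi_k)=\Phi(q_0)-\tfrac12Jv_k(1-2B_k)+o(v_k),$$

uniformly in $k$. Since $\sum_kv_k=O(\sqrt n)$, the average regret is at least $\rho\sum_k\varepsilon_kB_k-o(\sqrt n)$.

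In both cases Theorem 2 yields (13), and the theorem is proved.

For two channels the bounds meet as the noise grows. The first is the normal channel. The second is the *binary channel*, which reports each bit wrongly with probability $(1-\delta)/2$. Subtracting $(1-\delta)/2$ from the report and dividing by $\delta$ makes it unbiased, with $\sigma^2=(1-\delta^2)/(4\delta^2)$.

**Theorem 4.** *Consider a bounded two-state game or the game of $m$ experts.*

*(a) For normal errors, all limit points of $V_n/\sqrt n$ lie within $C/\sigma$ of $\rho\kappa_m\sigma$. All limit points of $V_n^{\rm sym}/\sqrt n$ lie within $C/\sigma$ of $\rho\gamma_m\sigma$.*

*(b) For the binary channel with $0<\delta\le\frac12$, these limit points lie within $C$ of $\rho\kappa_m/(2\delta)$ and $\rho\gamma_m/(2\delta)$ respectively.*

*Here $C$ depends only on $m$ and $K$. The upper bounds on $V_n$ are attained by the $g^*$-rule, and those on $V_n^{\rm sym}$ by the optimal reply to the arithmetic mean.*

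Proof: Apply Theorem 3 with $g=g^*$ and with $g=1$. For normal densities $f_0,f_1$ the function $I(q)=\int(f_1-f_0)^2/((1-q)f_0+qf_1)$ is convex, and it equals $\exp(\sigma^{-2})-1$ at $q=0$ and $q=1$. Hence

$$I(q)^{-1/2}\ge\sigma\exp\big(-1/(2\sigma^2)\big)\ge\sigma-1/(2\sigma).$$

For the binary channel, direct computation gives

$$1/I(q)=\sigma^2+q(1-q),\qquad\beta=\frac{1+\delta^2}{\sqrt{1-\delta^2}}<2,\qquad\Big|\sigma-\frac1{2\delta}\Big|\le\frac\delta2 .$$

Both assertions follow.

Together with (3), this gives the values stated in the introduction. Since $\kappa_m<\gamma_m$, every symmetric rule loses a constant factor in these channels when $\rho>0$ and the noise is sufficiently heavy. The factor tends to $\gamma_m/\kappa_m$, which for two states is $\sqrt{2/(\pi-2)}\approx1.32$.

For normal errors the remainder in (12) comes only from $Q_2$. It disappears when Nature varies slowly.

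**Theorem 5.** *Fix $m\ge2$, any $\sigma>0$, and numbers $1\le D_n=o(\sqrt n)$. Let Nature choose gains $x_1,\dots,x_n\in[0,1]^m$ subject to $\sum_{k<n}\|x_{k+1}-x_k\|_\infty\le D_n$. Let expert $i$ lose $1-x_{ki}$, and let the gains be observed with independent normal errors of variance $\sigma^2$. Then the minimax regret is*

$$(\kappa_m+o(1))\,\sigma\sqrt n,$$

*and it is attained by the $g^*$-rule.*

Proof: The upper bound follows from (10) and the second term of the minimum in (9).

For the lower bound let $\xi$ be uniform on $\{1,\dots,m\}$ and fix $0<\tau<1$. Put $x_{ki}=\varepsilon_k\mathbf 1\{i=\xi\}$, where $\varepsilon_k=\sigma g^*(k/n)/\sqrt n$ for $k\le\tau n$ and $\varepsilon_k=0$ afterwards. These sequences are allowed for large $n$. The least probability of error in guessing $\xi$ before step $k$ is exactly $e\big(\sigma^{-1}(\sum_{j<k}\varepsilon_j^2)^{1/2}\big)$. So the average regret of any rule is at least

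$$\sigma\sqrt n\,\Big(\int_0^\tau g^*(t)\,e(S(t))\,dt-o(1)\Big)=(\tau\kappa_m-o(1))\,\sigma\sqrt n .$$

Letting $\tau\to1$ completes the proof.

Finally, the player of [11] does not know $n$, whereas the weights $g^*$ use it. Under heavy noise the arithmetic mean can be improved even without this knowledge. For $g(t)=t^r$, $r>0$, the $g$-rule gives $y_k$ the weight $k^r$ and does not involve $n$. By (10),

$$c_m(t^r)=\frac{M(\lambda)}{\sqrt{1-\lambda}},\qquad\lambda=\frac{2r}{2r+1}.$$

Since $se(s)\le\int_0^se$, formula (6) gives $M(\lambda(s))\le\gamma_m-\lambda(s)\int_s^\infty e$. Hence $c_m(t^r)\le\gamma_m(1-\lambda/2+o(\lambda))$ as $r\to0$, and this is less than $\gamma_m$ for small $r$. For two states and the weights $k^{1/3}$, the coefficient of $J\sigma$ in (12) is

$$\sqrt{5/3}\,\max_z\Big(\tfrac35\varphi(z)+\tfrac25zG(-z)\Big)\approx0.357 .$$

We have not determined the best constant for unknown $n$.

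## Summary

A game is repeated a known number $n$ of times against an arbitrary fixed sequence of Nature's moves. The moves are observed through normal errors or a binary symmetric channel, with error variance $\sigma^2$. For every bounded two-state game, and for any number of experts, the paper determines the minimax regret divided by $\sigma\sqrt n$ in the limit $n\to\infty$ followed by $\sigma\to\infty$. The limit is attained by the optimal reply to a weighted mean of the observations, with explicit increasing weights. In the same limit the arithmetic mean is best among rules that ignore the order of the observations, and its constant is strictly larger whenever the minimax constant is positive. For experts with normal errors and gains of total variation $o(\sqrt n)$, the minimax constant is exact for every fixed $\sigma$.
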